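# A Noise Threshold for Peer Grading with Approximately Rational Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical peer grading lets an instructor supervise a class of any size with bounded work, provided that students play exact best responses. We ask what remains of this guarantee when students settle for strategies whose expected payoff, computed before they read the submissions, is within $\varepsilon$ of the best. The answer depends on the students' measurement noise, and noise helps.

In our model, qualities are independent with a known, continuous, positive density. Measurement errors are at most $\sigma$ and have a known density of bounded variation. Grading scales are finite, losses lie in $[0,1]$, each student reviews at most $m$ submissions, and each submission has at most $r$ reviewers.

If $\varepsilon$ exceeds a constant multiple of $m\sigma$, then for fixed $m$, $r$ and $\varepsilon$, every scheme with sublinear instructor work has an $\varepsilon$-equilibrium in which almost no student reads anything. This holds even if assignments are secret and the instructor chooses what to grade after seeing the reports. Conversely, suppose that $\varepsilon$ is below a smaller multiple of $m\sigma$, that $m\ge3$ and $r\ge2$, and that $\sigma>0$ and the cost of reading are small enough in terms of $m$. Then a review tree that uses a curve keeps every student's mean square error at $O(m\sigma)$ in every $\varepsilon$-equilibrium, with instructor work independent of the class size.

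## 1 Introduction

An instructor who relies on peer grading needs a way to make students read what they grade. Checking a fixed fraction of the reviews is enough, but the work grows with the class. De Alfaro, Shavlovsky and Polychronopoulos [4] avoid this growth by arranging students in a *review tree*. The instructor is the root, and each student is penalized for disagreeing with her parent on a submission they share. A truthful parent makes truthfulness the best response of her children, so a few instructor grades control the whole class.

The argument takes one exact best response per level, and a student may well overlook a small gain. Suppose that qualities are uniform on $[0,1]$ and that students measure them perfectly. The first level can give the maximum grade to the best $\varepsilon$ fraction of submissions at an expected loss of at most $\varepsilon$. The second level is now rewarded for copying this habit, and can extend it by another $\varepsilon$ at the same price. After $1/\varepsilon$ levels, every submission gets the maximum grade. This is the behavior that the tree was designed to prevent.

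In this paper, we ask whether some other scheme can stop the drift. The designer has many tools: she can hide the hierarchy, use statistics of the whole class, or audit suspicious reports. We show that her success depends on how the slack $\varepsilon$ compares with $m\sigma$, where $m$ is the number of reviews per student and $\sigma$ bounds the measurement error. Throughout, qualities are continuous, scales are finite, losses are bounded, and slack is measured in expectation over the submissions.

We first consider *precise* graders, for whom $m\sigma$ is small compared with $\varepsilon$. Here none of the tools suffices. Every scheme has an $\varepsilon$-equilibrium in which each instructor grade accounts for a bounded number of working students. The bound depends only on $\varepsilon$, $m$ and the number $r$ of reviewers per submission, so the instructor's work must be linear in the class size. The bound is exponential in $1/\varepsilon$, and we show that this is the right dependence when students measure perfectly, read at no cost, and review three submissions each.

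We then consider *noisy* graders, for whom $m\sigma$ is large compared with $\varepsilon$. A noisy student cannot tell when a submission falls in a very narrow range that her parent misgrades, so she has no reason to copy the mistake. Only a small shift of the grade boundaries is inherited, and a curve can undo it. For $m\ge3$, and for noise and reading cost small enough in terms of $m$, we obtain a scheme that is accurate in every $\varepsilon$-equilibrium at every depth. When $m$ is 3, 4 or 5, it uses a single instructor grade.

In this range of parameters, the two results determine the tolerable slack up to a factor that does not depend on $m$, $r$ or $\sigma$.

## 2 Related Work

The review tree comes from [4]. The study in [3] extends it to workers who make mistakes, and shows that incentives do not weaken with depth. A worker there chooses an error probability or a variance. An error tied to a particular range of qualities, which a subordinate could copy, lies outside that model. Such errors are our subject.

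The mechanism of [7] passes trust from a constant number of gold tasks to a large crowd. Its analysis uses a finite set of answers and lets the number of shared tasks tend to infinity. The work in [8] shows that hierarchies are optimal for making effort uniquely rationalizable when local states are binary. Both papers assume exact optimization. Loss of control in hierarchies was studied much earlier in [15], where the loss per level is an assumption of the model.

Lower bounds on instructor work are known for one-level schemes [3, 4], for spot checks combined with peer prediction [6], and for dominant-strategy schemes with report-sensitive checks [16]. They do not apply to hierarchies. We know of no earlier linear lower bound that does.

The model closest to ours is that of [5], where agents turn real-valued signals into coarse reports. It shows that thresholds can drift under output agreement, and can be stabilized by the frequency penalty of [2]. Our curve plays the role of that penalty, and uses a known grade distribution as the unsupervised scheme of [4] does. The dynamics in [5] follow exact best responses to threshold strategies. We have to control all approximate best responses, which need not be threshold strategies.

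Several ideas in our proofs have precedents. Slack is known to defeat long inductive arguments in repeated games [12]. Our count of working students resembles the critical path bound of [9]. Noise selects equilibria in global games [1], although its role here is to stop errors from accumulating. Restoring a signal at every stage of a long computation goes back to [14]. Smoothing followed by thresholding is the scheme of [11] for moving interfaces, and [13] adjusts its threshold to preserve volume, much as our curve does.

## 3 Problem Setting

### 3.1 Qualities and Measurements

There are $N$ students who act as reviewers. Each submission $i$ has a quality $q_i\in[0,1]$. Qualities are independent, with a continuous density $p$ satisfying $0<p_0\le p\le p_1$. A student $u$ who reads $i$ pays a cost $C\ge0$ and obtains the signal
$$x_{iu}=q_i+\sigma\xi_{iu}.$$
The errors $\xi_{iu}$ are independent of each other and of the qualities. They have a density $\varphi$ of bounded variation that vanishes outside $[-1,1]$, such as a uniform or truncated Gaussian density. We allow $\sigma=0$. Everyone knows $p$, $\varphi$ and $\sigma$. We regard $x_{iu}$ as defined whether or not $u$ reads $i$.

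### 3.2 Grading Schemes

**Definition 1.** An *$(m,r)$-scheme* has four stages.

1. It draws one of finitely many assignments, independently of the qualities and errors. Each student $u$ gets an ordered list $\partial u$ of between 1 and $m$ distinct submissions, and a private message that includes the length of the list. Each submission is on at most $r$ lists. A student learns about the assignment only through her message.
2. Each student reads submissions from her list, choosing adaptively which ones to read. For each submission on the list, she reports an element of a finite set. The report includes a numerical grade $g_{iu}$.
3. The instructor sees the assignment and all reports, and grades submissions one at a time, choosing them adaptively and possibly at random. Her grade $Y_i$ is a finite-valued function of $q_i$, specified by the scheme. It may be randomized, independently across submissions.
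4. Each student receives a loss in $[0,1]$, which may depend on everything the instructor has seen.

The scheme chooses the number of submissions and the fineness of its scales. On a finite scale and with losses normalized, the definition covers the three schemes of [4].

### 3.3 Approximate Equilibria

A *type* is a student together with a message that she receives with positive probability. A *strategy* of a type is any procedure for stage 2, with private randomization. As with the admissible strategies of [4], a student sees the content of a submission only through her signal. We do not require her to treat her submissions separately or alike.

The *disutility* of a student is her loss plus $C$ times the number of submissions she reads.

**Definition 2.** A strategy profile is an *$\varepsilon$-equilibrium* if no type can lower its expected disutility by more than $\varepsilon$ by changing strategy.

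The *instructor work* of a profile is the expected number of submissions that the instructor grades. The *error* of student $u$ is
$$\mathrm E\Big[\frac1{|\partial u|}\sum_{i\in\partial u}(g_{iu}-q_i)^2\Big].$$
Conditional on reading nothing, a student has error at least $\mathrm{Var}(q)$.

## 4 Precise Graders

In this section, we show that every scheme admits a drift like the one in the introduction when $\varepsilon\ge16p_1m\sigma$. We cannot prescribe grades in an arbitrary scheme. We therefore prescribe what each student ignores, and let her optimize with the information that is left.

### 4.1 Capped Strategies

Let $F$ be the distribution function of a signal $x$. The percentile $F(x)$ is uniform on $[0,1]$. Signals have density at most $p_1$, so the percentiles of two signals for one submission differ by at most
$$\nu=2p_1\sigma .$$

Fix $\zeta>0$, and let $M$ be the integer given by Lemma 6 of the Appendix. We give each type $\tau$ a *cap* $\kappa_\tau\in[0,1]$. Its *observation* of a signal $x$ is the symbol $\top$ if $F(x)>\kappa_\tau$, and $\lceil MF(x)\rceil$ otherwise. Thus all submissions above the cap look the same.

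A *capped strategy* uses observations only. It is a mixture of finitely many decision trees, and the set of these trees does not depend on the cap.

A student is *exposed* if the instructor grades a submission on her list for which her observation is $\top$, whether or not she read it. Her *modified disutility* is her disutility with the loss replaced by 0 when she is exposed. Let $\kappa^+$ be the largest cap among the other students who share a submission with her, or 0 if there are none. Given caps and capped strategies for all types, we define
$$\Gamma_\tau=\Pr(\text{exposed}\mid\tau)+2m\,\mathrm E\big[(\kappa^+-\kappa_\tau)_+\mid\tau\big].\tag{1}$$

We prove two lemmas. The first says that $\Gamma_\tau$ controls the value of the ignored information.

**Lemma 1.** *Suppose that all types play capped strategies, and that the strategy of $\tau$ minimizes its expected modified disutility among capped strategies. Then no strategy lowers the expected disutility of $\tau$ by more than $\Gamma_\tau+m(2\nu+\zeta)$.*

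*Proof.* Let $u$ be the student of type $\tau$, and let $\pi$ be any strategy. We define a capped strategy $\tilde\pi$ that simulates $\pi$. When $\pi$ reads submission $i$, the strategy $\tilde\pi$ reads it too. It then hands $\pi$ a fresh sample $\tilde x_i$ from the law of the signal $x_i$ given its observation. The vectors $(x_i)$ and $(\tilde x_i)$ have the same law, so the two strategies have the same expected reading cost.

Condition on the assignment. For $i\in\partial u$, let $w_i$ consist of the other reviewers' observations of $i$, together with $Y_i$ if the observation of $u$ is not $\top$.

The modified loss under $\pi$ is a $[0,1]$-valued function of the pairs $(x_i,w_i)$ and of randomness independent of them. Indeed, these data determine all reports. They also let us run the instructor until she asks for a grade $Y_i$ that is missing from $w_i$, and in that case the modified loss is 0. The same function of the pairs $(\tilde x_i,w_i)$ is the modified loss under $\tilde\pi$.

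The pairs are independent across $i$. By Lemma 6, the two expected modified losses differ by at most $m\big(2(\kappa^+-\kappa_\tau)_++2\nu+\zeta\big)$.

We now average over assignments given $\tau$. The disutility of $\pi$ is at least its modified disutility. The expected modified disutility of $\tilde\pi$ is at least that of the current strategy. The latter falls short of the true expected disutility by at most $\Pr(\text{exposed}\mid\tau)$. Together these bounds give the claim. ∎

The chance of exposure depends on the strategies, because the instructor reacts to the reports. The second lemma therefore chooses caps and strategies together.

**Lemma 2.** *For every $\varepsilon>0$ there are caps and capped strategies such that every type satisfies the hypothesis of Lemma 1 and has $\Gamma_\tau\le\varepsilon/2$, with equality whenever $\kappa_\tau>0$.*

*Proof.* We use Kakutani's theorem [10]: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

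Profiles of caps and capped strategies form a product of intervals and simplices. Moving a cap by $\delta$ changes a given observation with probability at most $\delta$. Hence expected modified disutilities and the numbers $\Gamma_\tau$ are continuous in the profile.

Given a profile, let each type choose any capped strategy that minimizes its expected modified disutility at the current caps. Let it also choose any new cap $\kappa'\in[0,1]$ that maximizes $\kappa'(\Gamma_\tau-\varepsilon/2)$, with $\Gamma_\tau$ held at its current value. Both objectives are linear in the choice, so the theorem applies.

At a fixed point, $\Gamma_\tau>\varepsilon/2$ would force $\kappa_\tau=1$, which gives $\Gamma_\tau=0$ by (1), a contradiction. Finally, $\Gamma_\tau<\varepsilon/2$ forces $\kappa_\tau=0$. ∎

### 4.2 Lower Bound on Instructor Work

It remains to count the students with positive caps.

**Theorem 1.** *Let $\varepsilon>0$ and $\varepsilon\ge16p_1m\sigma$. For every $C\ge0$, every $(m,r)$-scheme has an $\varepsilon$-equilibrium in which the expected number of students who read any submission is at most*
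$$\frac{4r}{\varepsilon}\,(mr)^{8m/\varepsilon}\,k,$$
*where $k$ is the instructor work in that equilibrium.*

*Proof.* Take $\zeta=\varepsilon/(4m)$ and the profile of Lemma 2. Since $2m\nu\le\varepsilon/4$, Lemma 1 shows that it is an $\varepsilon$-equilibrium. A type with cap 0 almost surely observes $\top$. We can drop its reading without changing its reports or raising its disutility.

Write $\kappa_u$ for the cap of the realized type of $u$. For $a\ge0$, let
$$n(a)=\mathrm E\,\#\{u:\kappa_u>a\},\qquad T(a)=\mathrm E\sum_u(\kappa_u-a)_+ .$$
We need to bound $n(0)$. Put $\delta=\varepsilon/(8m)$ and $\Delta=m(r-1)$.

A type with $\kappa_\tau>a$ has $\Gamma_\tau=\varepsilon/2$ and $(\kappa^+-\kappa_\tau)_+\le(\kappa^+-a-\delta)_++\delta$. Therefore
$$\frac\varepsilon4\le\Pr(\text{exposed}\mid\tau)+2m\,\mathrm E\big[(\kappa^+-a-\delta)_+\mid\tau\big].$$
We sum over these types, weighted by their probabilities. An instructor grade exposes at most $r$ students, and a student shares submissions with at most $\Delta$ others. Writing $\Lambda(a)=rk+2m\Delta T(a)$, we obtain
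$$n(a)\le\frac4\varepsilon\,\Lambda(a+\delta).\tag{2}$$

Since $T(a)\le T(a+\delta)+\delta\,n(a)$, inequality (2) gives $\Lambda(a)\le(1+\Delta)\Lambda(a+\delta)$. Moreover, $\Lambda(a)=rk$ for $a\ge1$, and $1+\Delta\le mr$. Applying the recursion $\lceil1/\delta\rceil-1$ times yields $\Lambda(\delta)\le(mr)^{1/\delta}rk$. The theorem follows from (2) with $a=0$. ∎

For fixed $m$, $r$ and $\varepsilon$, instructor work $o(N)$ thus leaves an equilibrium in which all but $o(N)$ students read nothing. The theorem is also informative when $r$ grows. The tree of [4], with a fixed branching factor, has $r=O(\log N)$, and the bound is then polylogarithmic in $N$.

The analysis in [4] sets aside strategies that depend on a hash of the submission. If students can use such a feature, the lower bound holds at every noise level.

**Corollary 1.** *Suppose that each submission also has an independent label, uniform on $[0,1]$, which every reader sees exactly and which the scheme does not use. Then the conclusion of Theorem 1 holds for all $\sigma\ge0$ and $\varepsilon>0$.*

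*Proof.* Apply the cap to the label. Below the cap, let the observation record the cells of length $1/M$ that contain the label and $F(x)$. All readers see the same label, so the first part of the proof of Lemma 6 holds with $\nu=0$. In the second part, discard the label cells that contain a cap. The position of the label within a remaining cell is independent of everything else, so the same bounds apply. Lemmas 1 and 2 and the count are unchanged. ∎

### 4.3 Tightness

The next proposition shows that the exponential dependence on $1/\varepsilon$ cannot be removed.

**Proposition 1.** *Let $\sigma=C=0$ and $r\ge2$. For all integers $L,D\ge1$ there is a $(3,r)$-scheme with one instructor grade and at least $r^D$ students, in which every student has error at most $L^{-2}+8D\varepsilon$ in every $\varepsilon$-equilibrium.*

*Proof.* Divide $[0,1]$ into $L$ equal intervals, and call the midpoint of the interval containing $q$ the correct grade. The instructor grades one submission correctly, and shares it with the $r$ students of level 1. Each student has two further submissions and, until level $D$ is reached, shares each of them with $r-1$ children. Since $2(r-1)\ge r$, level $D$ has at least $r^D$ students. Lists are in uniformly random order. A student loses 1 if she disagrees with her parent on their common submission, and 0 otherwise.

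Fix a path from the root. Let $e_j(q)$ be the probability that its student of level $j$ misgrades a submission of quality $q$, with $e_0=0$. By the random order, this function is the same for her three submissions.

She could always report her parent's most likely grade given $q$. The gain from this deviation is nonnegative for every $q$, and it is at least $e_j(q)/2$ where $e_{j-1}(q)\le1/4$. Hence
$$\mathrm E\big[e_j\,\mathbf 1\{e_{j-1}\le1/4\}\big]\le2\varepsilon .$$
Markov's inequality and induction give $\Pr(e_j>1/4)\le8j\varepsilon$. Thus $\mathrm E\,e_j\le2\varepsilon+8(j-1)\varepsilon$, which implies the claim. ∎

For $\sigma=C=0$, $m=3$, and any fixed target error between 0 and $\mathrm{Var}(q)$, the largest number of students per instructor grade is therefore $r^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

## 5 Noisy Graders

In this section, we construct a scheme that tolerates slack proportional to $m\sigma$ at every depth.

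We first fix the constants. Let $V$ be the total variation of $\varphi$. Then $V\ge1$, $\varphi\le V/2$, and
$$\int|\varphi(v+z)-\varphi(v)|\,dv\le V|z|.\tag{3}$$
Let $\Psi$ be the distribution function of the difference of two independent errors. Its density $\psi$ is even, and $\psi(0)=\int\varphi^2\ge1/2$. Put
$$z_0=\frac1{2V^2},\qquad\gamma=\frac{z_0}{20},\qquad\beta=\frac\gamma{6V}.$$
By (3), we have $\psi\ge1/4$ on $[-z_0,z_0]$.

We choose a large constant $K$, and then a small constant $c\le K^{-4}$, both depending only on $p$ and $\varphi$. The letter $A$ denotes constants that depend on $p$ and $\varphi$ but not on $K$ or $c$. Until Theorem 2, we assume that
$$m=3s,\qquad0<\sigma\le c/m^3,\qquad C\le c/m,\qquad0<\varepsilon\le cm\sigma,\tag{4}$$
where $s$ is a positive integer.

### 5.1 The Curved Review Tree

**Grades.** Let $L=\lfloor1/(K\sqrt{m\sigma})\rfloor$ and $h=1/L$, so that $K\sqrt{m\sigma}\le h\le2K\sqrt{m\sigma}$. The grades are $0,\dots,L-1$, and grade $a$ has numerical value $(a+\frac12)h$.

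Increasing *cutoffs* $t=(t_1,\dots,t_{L-1})$ define the grading rule $g_t(x)=\#\{a:t_a\le x\}$. Let $t^0_a=ah$. The instructor's grade is $g_{t^0}(q+\sigma\xi)$, where the scheme draws $\xi$ from $\varphi$.

**Assignment.** Level $j\ge1$ has $n_j=2^{j-1}n_1$ students, where $n_1=1+\lceil K(s-1)/\sigma\rceil$. Each student has $s$ *upper* submissions and $2s$ new *lower* submissions. The instructor grades $sn_1$ submissions, which are dealt to level 1 as upper submissions, $s$ to each student. The lower submissions of level $j$ are dealt in the same way, uniformly at random, to level $j+1$.

Each list is put in uniformly random order, and a student is told only her level and the length of her list. Students of one level have disjoint lists, and each submission is on at most two lists.

**Loss.** Each upper submission $i$ has a reference grade $y_i$, given by the level above or by the instructor. For a vector $\theta\in[-\gamma,\gamma]^{L-1}$, we define the score $S_\theta(g,y)$ by
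$$S_\theta(a,a)=1,\qquad S_\theta(a,a-1)=\tfrac12-\theta_a,\qquad S_\theta(a-1,a)=\tfrac12+\theta_a,$$
and by $S_\theta(g,y)=0$ when $|g-y|\ge2$. The loss of student $u$ is
$$1-\prod_{i\text{ upper}}S_{\hat\theta}(g_{iu},y_i).\tag{5}$$

**Curve.** Level $j+1$ is *curved* if $j\ge1$ and $n_j\ge\sigma^{-5}$. In that case, let $\hat P_a$ be the fraction of the grades of level $j$ that are at least $a$. Then $\hat\theta_a$ is
$$\big(\hat P_a-\Pr(q\ge ah)\big)/\sigma,\tag{6}$$
truncated to $[-\gamma,\gamma]$. On the other levels, $\hat\theta=0$. Thus, when a level is too generous, the next level gets less credit for exceeding the reference grade.

A student's loss depends only on her own grades and on those of the level above. Consequently $\varepsilon$-equilibria exist, as they can be built level by level. For the same reason, we can obtain any $N$ by deleting students from the last level.

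### 5.2 Restoring the Grading Rule

The *kernel* of a student is the law $f(\cdot\mid q)$ of her grade on a uniformly random submission of her list, given that its quality is $q$. The kernel of a level is the average of its students' kernels. We treat the instructor as level 0. Let $d_t(x,g)$ be the distance from $x$ to the interval $g_t^{-1}(g)$.

**Definition 3.** Cutoffs $t$ are *centered* if $|t_a-ah|\le h/4$ for all $a$. A kernel $f$ *follows* $t$ if:

- **(F1)** for every $q\in[0,1]$, the law $f(\cdot\mid q)$ is within total variation distance $\beta$ of the law of $g_t(q+\sigma\xi)$;
- **(F2)** $\Pr(d_t(q,y)>2\sigma)\le m\sigma$ when $q\sim p$ and $y\sim f(\cdot\mid q)$.

Both conditions are preserved under averaging of kernels. We show in three lemmas that they pass from one level to the next with the same constants. The first lemma is where noise does its work: the best reply to a kernel that follows a cutoff rule is exactly a cutoff rule.

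**Lemma 3.** *Let $f$ follow centered cutoffs $t$, and let $\theta\in[-\gamma,\gamma]^{L-1}$. Put $\rho(g,x)=\mathrm E[S_\theta(g,y)\mid x]$, where the signal $x$ and the grade $y\sim f(\cdot\mid q)$ are independent given $q$. There are cutoffs $t'$ with $|t'_a-t_a|\le\sigma$ such that $\rho^*(x)=\rho(g_{t'}(x),x)$ satisfies, almost surely and for all $g$,*
$$\rho^*(x)\ge\frac12,\qquad\rho^*(x)-\rho(g,x)\ge\frac\gamma2\min\Big\{1,\frac{d_{t'}(x,g)}\sigma\Big\}.\tag{7}$$
*Moreover, $t'_a\ge t_a$ if $\theta_a=\gamma$, and $t'_a\le t_a$ if $\theta_a=-\gamma$.*

*Proof.* For small $c$, the cutoffs are more than $10\sigma$ from each other and from 0 and 1. Let $x'$ be a second signal for the same submission. By (F1), replacing $y$ with $g_t(x')$ changes $\rho$ by at most $\beta$.

Suppose first that $x$ is more than $3\sigma$ from every cutoff. Then $g_t(x')=g_t(x)=g_{t'}(x)$ for any $t'$ within $\sigma$ of $t$. This grade scores at least $1-\beta$, and the others score at most $\frac12+\gamma+\beta$. So (7) holds.

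Now let $x=t_a+\sigma z$ with $|z|\le3$. Then $g_t(x')\in\{a-1,a\}$. Against either value, the scores of grades $a-1$ and $a$ sum to at least $\frac32-\gamma$, and any other grade scores at most $\frac12+\gamma$. Hence the better of $a-1$ and $a$ has $\rho\ge0.7$, while all grades other than these two have $\rho\le0.6$. It remains to compare $a-1$ with $a$.

For $q=t_a+\sigma v$ with $|v|\le4$, define
$$H(v)=\mathrm E[S_\theta(a,y)-S_\theta(a-1,y)\mid q],\qquad\omega(v)=p(q)/p(t_a).$$
With $g_t(x')$ in place of $y$, the function $H$ would be
$$H_0(v)=\Pr(v+\xi\ge0)-\tfrac12-\theta_a .$$
By (F1), $|H-H_0|\le2\beta$. By uniform continuity of $p$, $|\omega-1|\le\beta$ for small $c$. Hence $|\omega H-H_0|\le3\beta$.

By Bayes' rule, $\rho(a,x)-\rho(a-1,x)$ equals $G(z)$ divided by a number in $[1-\beta,1+\beta]$, where
$$G(z)=\int\varphi(z-v)\,\omega(v)H(v)\,dv=\Psi(z)-\tfrac12-\theta_a+\eta(z).$$
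Here $\eta$ is the convolution of $\varphi$ with $\omega H-H_0$. On $[-3,3]$ we have $|\eta|\le3\beta\le\gamma/2$. By (3), $\eta$ is also Lipschitz there, with constant $3\beta V=\gamma/2$.

It follows that $G$ increases on $[-z_0,z_0]$ with slope at least $\frac14-\frac\gamma2\ge\gamma$. On $[z_0,3]$ we have $G\ge z_0/4-3\gamma/2\ge\gamma$, and likewise $G\le-\gamma$ on $[-3,-z_0]$. So $G$ has a single zero $z^*$, which lies in $(-z_0,z_0)$, and
$$|G(z)|\ge\gamma\min\{1,|z-z^*|\}.$$
Setting $t'_a=t_a+\sigma z^*$ gives (7). If $\theta_a=\gamma$, then $G(0)<0$ and so $z^*>0$. The case $\theta_a=-\gamma$ is symmetric. ∎

For the next two lemmas, fix an $\varepsilon$-equilibrium, and suppose that the kernel $f$ of level $j$ follows centered cutoffs $t$. Let $\theta$ be the vector $\hat\theta$ of level $j+1$, computed with each $\hat P_a$ replaced by its mean. Let $t'$ be given by Lemma 3. These cutoffs are the same for every student of level $j+1$.

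Fix such a student, with signals $x_1,\dots,x_m$ and grades $g_1,\dots,g_m$. We measure her worst departure from the rule $g_{t'}$ by
$$Z=\max_i\,\min\{1,d_{t'}(x_i,g_i)/\sigma\}.$$

**Lemma 4.** $\mathrm E\,Z\le Am\sigma/K$.

*Proof.* We first simplify her payoff. For a uniformly random $s$-element subset $J$ of her list, let
$$R(g,x)=\mathrm E_J\prod_{i\in J}\rho(g_i,x_i).$$
We claim that, whatever strategy she plays, her expected loss is within $2m\sigma/K$ of $1-\mathrm E\,R$. On level 1 the two are equal. On later levels there are two sources of difference.

The first is the randomness of the curve. On a curved level, $\hat P_a$ is an average of $n_j\ge\sigma^{-5}$ independent variables in $[0,1]$. Since $L\le\sigma^{-1/2}$,
$$\mathrm E\max_a|\hat\theta_a-\theta_a|\le\sigma^{-1}\sqrt{L/n_j}\le\sigma^{5/4}.$$
Replacing $\hat\theta$ with $\theta$ in (5) thus changes the expectation by at most $s\sigma^{5/4}\le m\sigma/K$.

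The second is that her $s$ reference graders are not independent. Compare them with $s$ independent uniform choices from level $j$. In either case a repetition has probability at most $\binom s2/n_j\le m\sigma/(2K)$, and conditional on no repetition the tuple is uniform. Distinct graders have disjoint lists in random order, and each then shares only one submission with our student. Given her submissions' qualities, their grades are therefore independent draws from their kernels, independent also of her signals. Averaging such draws over independent graders gives $R$. This proves the claim.

We next compare her strategy with reading everything and reporting $g^*_i=g_{t'}(x_i)$. Let $\alpha$ be the probability that she leaves some submission unread. The deviation raises her expected reading cost by at most $mC\alpha\le c\alpha$.

The signal of her first unread submission is independent of the grade she gives it. For each grade $g$, we have $\Pr(d_{t'}(x,g)<\sigma)\le2p_1h\le1/2$. Hence $\alpha\le2\,\mathrm E\,Z$. By (4) and the claim, the equilibrium condition gives
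$$\mathrm E[R(g^*,x)-R(g,x)]\le5m\sigma/K+2c\,\mathrm E\,Z.\tag{8}$$

We now bound the left side from below. Let $W=\prod_{i=1}^m\rho^*(x_i)$, and let $i$ attain the maximum in $Z$. Changing every other grade to that of $g^*$ cannot decrease $R$, and $i\in J$ with probability $1/3$. By (7), $R(g^*,x)-R(g,x)\ge\gamma ZW/6$. Therefore
$$\mathrm E[R(g^*,x)-R(g,x)]\ge\frac\gamma{24}\big(\mathrm E\,Z-\Pr(W<1/4)\big).\tag{9}$$

The variables $b_i=1-\rho^*(x_i)$ are independent and lie in $[0,1/2]$. If $q$ is more than $2\sigma$ from every cutoff of $t$, then $y\ne g_t(x)$ implies $d_t(q,y)>2\sigma$. Hence, by (F2),
$$\mathrm E\,b_i\le\Pr(y\ne g_t(x))\le m\sigma+4p_1\sigma L .$$
If $W<1/4$, then the $b_i$ other than the largest sum to more than $1/2$, and so $\sum_{i\ne i'}b_ib_{i'}>1/4$. Markov's inequality and (4) give
$$\Pr(W<1/4)\le4m^2(m\sigma+4p_1\sigma L)^2\le\big(8c+128p_1^2/K^2\big)m\sigma .$$
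For $c\le\gamma/96$, this bound together with (8) and (9) proves the lemma. ∎

A student might spend all of her slack on one narrow range of qualities. The third lemma shows that even this cannot violate (F1).

**Lemma 5.** *The student's kernel follows $t'$.*

*Proof.* If $d_{t'}(q_i,g_i)>2\sigma$, then $Z=1$. So Lemma 4 gives (F2) for large $K$.

For (F1), it suffices to show that
$$e(q)=\frac1m\sum_i\Pr\big(g_i\ne g_{t'}(x_i)\mid q_i=q\big)$$
is at most $\beta$. The grade $g_i$ depends on $q_i$ only through $x_i$. Thus $e(q)=\mathrm E\,\chi(q+\sigma\xi)$ for some $[0,1]$-valued function $\chi$. By (3), $e$ is Lipschitz with constant $V/\sigma$.

Let $I\subset[0,1]$ be an interval of length $\sigma$, and put $\lambda=K^{-1/2}$. If $g_i\ne g_{t'}(x_i)$, then either $x_i$ is within $\lambda\sigma$ of a cutoff of $t'$, or $Z\ge\lambda$. Given $q_i$, the first event has probability at most $V\lambda$. For the second, let $X$ be the number of her submissions with quality in $I$, and note that
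$$X\,\mathbf 1\{Z\ge\lambda\}\le\mathbf 1\{Z\ge\lambda\}+X(X-1).$$
Taking expectations, we find
$$mp_0\int_Ie\le mp_1\sigma V\lambda+\frac{\mathrm E\,Z}\lambda+(mp_1\sigma)^2\le Am\sigma K^{-1/2}.$$

Every $q\in[0,1]$ is an endpoint of such an interval. The Lipschitz bound then gives $\int_Ie\ge\sigma e(q)^2/(2V)$. Hence $e(q)\le AK^{-1/4}$, which is at most $\beta$ for large $K$. ∎

### 5.3 Accuracy at Every Depth

The three lemmas leave one kind of drift: the cutoffs can move by $\sigma$ per level. The curve keeps them centered.

**Theorem 2.** *There are constants $c,B>0$, depending only on $p$ and $\varphi$, with the following property. Let*
$$m\ge3,\qquad0<\sigma\le c/m^3,\qquad C\le c/m,\qquad0<\varepsilon\le cm\sigma .$$
*For every $N$ there is an $(m,2)$-scheme in which every student has error at most $Bm\sigma$ in every $\varepsilon$-equilibrium. The instructor grades at most $Bm^2/\sigma$ submissions, and only one if $m\le5$.*

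*Proof.* Replacing $m$ with $3\lfloor m/3\rfloor$ and halving $c$, we may assume (4). We use the curved review tree. The instructor grades $sn_1$ submissions, which satisfies both bounds.

We show by induction on $j$ that all kernels of level $j$ follow common centered cutoffs. The instructor's kernel follows $t^0$. Suppose that level $j$ follows centered cutoffs $t$. By Lemma 5, the students of level $j+1$ follow $t'$, where $|t'_a-t_a|\le\sigma$. We must check that $t'$ is centered.

The levels that are not curved come first, and there are at most $2+5\log_2(1/\sigma)$ of them. Over these levels each cutoff moves by at most $(2+5\log_2(1/\sigma))\sigma$. For small $c$, this is at most $\sqrt\sigma/4\le h/4$.

Now let level $j+1$ be curved. If $|t_a-ah|\le h/8$, then $|t'_a-ah|\le h/8+\sigma\le h/4$. If $t_a<ah-h/8$, then (F2) gives
$$\mathrm E\,\hat P_a\ge\Pr(q>t_a+2\sigma)-m\sigma\ge\Pr(q\ge ah)+p_0(h/8-2\sigma)-m\sigma .$$
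Since $h\ge\sqrt{m\sigma}$ and $m\sigma\le c$, the right side exceeds $\Pr(q\ge ah)+\sigma$ for small $c$. By (6), $\theta_a=\gamma$. Lemma 3 then gives $t_a\le t'_a\le t_a+\sigma$, so $|t'_a-ah|\le h/4$. The case $t_a>ah+h/8$ is symmetric. This completes the induction.

Finally, consider a student whose kernel follows centered cutoffs. By (F2), except with probability $m\sigma$, the numerical value of her grade is within $3h/4+2\sigma\le h$ of the quality. Her error is therefore at most $h^2+m\sigma\le(4K^2+1)m\sigma$. ∎

We can now state the threshold. Call $\varepsilon>0$ *tolerable* if there is a sequence of $(m,r)$-schemes, one for each $N$, whose $\varepsilon$-equilibria all have instructor work $o(N)$ and give every student error at most $\mathrm{Var}(q)/2$. Let $\varepsilon^*$ be the supremum of the tolerable values.

**Corollary 2.** *There is a constant $c>0$, depending only on $p$ and $\varphi$, such that for $m\ge3$, $r\ge2$, $0<\sigma\le c/m^3$ and $C\le c/m$,*
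$$c\,m\sigma\le\varepsilon^*\le16p_1\,m\sigma .$$

*Proof.* The lower bound is Theorem 2, with $c$ reduced so that $Bm\sigma\le\mathrm{Var}(q)/2$. If $\varepsilon\ge16p_1m\sigma$ and the instructor work is $o(N)$, then the equilibrium of Theorem 1 has average error at least $(1-o(1))\mathrm{Var}(q)$. ∎

## 6 Conclusions

We studied whether bounded instructor work can supervise approximately rational students. In the range of Corollary 2, the threshold for the slack is of order $m\sigma$. Below $cm\sigma$, a curved review tree with two reviews per submission works for every class size. Above $16p_1m\sigma$, every scheme with fixed $m$ and $r$ needs linear instructor work to keep all $\varepsilon$-equilibria accurate.

The lower bound exhibits one bad equilibrium, and does not predict that students will play it. Its constant is very large, so it concerns how schemes scale and says little about classes of realistic size. It also relies on measuring slack before the submissions are read. If each grade had to be $\varepsilon$-optimal given the signal, the tree of Proposition 1 would produce correct grades for every $\varepsilon<1/3$.

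The positive result uses known distributions and bounded errors. By Corollary 1, it cannot survive if students can also coordinate on a continuous label that they all see exactly and that the scheme does not use. We have not determined the constant in the threshold, or its order when $m$ is large compared with $\sigma^{-1/3}$.

## APPENDIX

The following lemma is used in the proof of Lemma 1. It bounds the effect of replacing a signal with another that gives the same observation.

**Lemma 6.** *For every scheme and every $\zeta>0$ there is an integer $M$ with the following property. Consider a submission whose reviewers have arbitrary caps. One of them has cap $\kappa$, signal $x$ and observation $o$, and the others have caps at most $\kappa^+$. Let $w$ consist of the others' observations, together with the instructor's grade $Y$ if $o\ne\top$. Let $\tilde x$ be a fresh sample from the law of $x$ given $o$. Then*
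$$d_{TV}\big((x,w),(\tilde x,w)\big)\le2(\kappa^+-\kappa)_++2\nu+\zeta .$$

*Proof.* The signals $x$ and $\tilde x$ give the same observation. The distance therefore splits into the contributions of $o=\top$ and of $o\ne\top$.

On the event $o=\top$, replace $w$ with $(\top,\dots,\top)$ in both pairs. This makes the two laws agree on that event. The replacement changes $w$ only if $F(x)>\kappa$ while another reviewer's percentile is at most $\kappa^+$. In that case $\kappa<F(x)\le\kappa^++\nu$, which has probability at most $(\kappa^+-\kappa)_++\nu$. The contribution of $o=\top$ is at most twice this amount.

On the event $o\ne\top$, consider the $M$ percentile cells of length $1/M$. Discard those whose interior contains a reviewer's cap. They contribute at most $r/M$. On the remaining cells below $\kappa$, we may take $\tilde x=x^\circ$, where $x^\circ$ is obtained by resampling $x$ within its cell.

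If $\sigma>0$, then $w$ is generated from $q$ by independent randomness, so these cells contribute at most $d_{TV}((x,q),(x^\circ,q))$. If $\sigma=0$, then the others' observations are constant on each remaining cell, so these cells contribute at most $d_{TV}((x,Y),(x^\circ,Y))$. Neither bound depends on the caps.

In both cases, the original pair has a density with respect to the product of its marginals. Resampling averages this density over the cells of $F(x)$. Such averages converge in $L^1$ as $M\to\infty$: this is clear for continuous functions, which are dense, and averaging is a contraction. A scheme has finitely many submissions, so one large $M$ makes the contribution of $o\ne\top$ at most $\zeta$ for all of them. ∎
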